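\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathcal A}
\newcommand{\Ob}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\Sh}{\mathcal S}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Counting and sampling concepts under constraints\\ in optimal exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean matrix with $n$ rows can have $2^n$ formal concepts. We show that their number can be estimated, and an almost uniform concept drawn, in time $O(1.0873^n)$ times a polynomial in the number of columns. The same bound holds under any anti-monotone constraint on the extents. The exponent is
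\[
\beta=\max_{0<\kappa\le 1/2} h(\kappa)\Bigl(1-h\Bigl(\frac{\kappa}{h(\kappa)}\Bigr)\Bigr)\approx 0.1207,
\]
where $h$ is the binary entropy. For monotone constraints the exponent is $1/2$, and for conjunctions of both kinds it is $1$. All three exponents are optimal: unconditionally when the constraint is a black box, and under the randomized Strong Exponential Time Hypothesis when it is a circuit.

The algorithm applies to every downward closed family of sets. It therefore also approximately counts the independent sets of any graph or hypergraph, and the models of any Horn or 2-CNF formula, with exponential factor $1.0873^n$.

\medskip\noindent\textbf{Keywords:} Formal concepts, Closed itemsets, Constraints, Approximate counting, Sampling, Exponential-time algorithms.
\end{abstract}

\section{Motivations}

A gene expression study yields a Boolean matrix with one row per experiment and one column per gene. Its maximal rectangles of ones, called \emph{concepts}, pair a group of genes with the experiments in which they are all over-expressed. Table~\ref{tab:mat} shows a small matrix, which will serve in the examples.

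\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
 & $a_1$ & $a_2$ & $a_3$ & $a_4$\\\hline
$o_1$ & 1&1&0&0\\
$o_2$ & 0&1&1&0\\
$o_3$ & 0&1&0&1
\end{tabular}
\caption{A matrix with three experiments, four genes and five concepts.}
\label{tab:mat}
\end{table}

The number $n$ of rows is usually much smaller than the number $m$ of columns. Transposition~\cite{rbcb} exploits this by searching among sets of rows. Jeudy and Rioult~\cite{jr} showed how to carry the user's constraints over to that search space.

The space still has $2^n$ elements, and all of them may be answers. Before starting an extraction, one would like to know how many concepts the constraint lets through. If there are too many to read, one would like a representative sample. Neither task has a large output, so neither obviously needs $2^n$ steps. This paper determines their worst-case cost.

\subsection{Contribution}

Two questions are addressed.
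\begin{enumerate}
\item \emph{Size of the data.} How far below $2^n$ can counting and sampling be brought?
\item \emph{Role of the constraint.} How does the answer depend on its monotonicity?
\end{enumerate}
Table~\ref{tab:res} gives the answers. Each line is both an upper and a lower bound, in the sense of Theorem~\ref{th:main}.

\begin{table}[h]
\centering
\begin{tabular}{llc}
Constraint on the extent & Example & Cost\\\hline
anti-monotone & at least five genes & $2^{(\beta+o(1))n}=O(1.0873^n)$\\
monotone & at least five experiments & $2^{(1/2+o(1))n}$\\
conjunction of both kinds & both of the above & $2^{(1+o(1))n}$
\end{tabular}
\caption{Worst-case cost of approximate counting over each class of constraints.}
\label{tab:res}
\end{table}

Counting concepts exactly is \#P-complete~\cite{kuz}, and approximating their number is as hard as approximating \#SAT~\cite{ggl}. Boley, G\"artner and Grosskreutz~\cite{bgg} proposed a Markov chain for sampling and counting concepts, but it may mix slowly. The best general guarantee that we know of is $2^{n/2}$. It follows from a standard device, used for instance by Thurley~\cite{thu}: enumerate the solutions if they are few, and test random subsets otherwise. We show that this device is optimal for monotone constraints, and that for anti-monotone ones its exponent can be divided by more than four.

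The first line of the table rests on a theorem about arbitrary downward closed families. That theorem also improves algorithms designed for particular families.
\begin{itemize}
\item For independent sets in graphs, Goldberg, Lapinskas and Richerby~\cite{glr} gave an approximation scheme running in time $O(2^{0.268n})$, about $1.204^n$. A recent preprint~\cite{cgmw} reports $1.1869^n$.
\item For 2-CNF formulas, the bounds known to us are $1.2377^n$ for exact counting~\cite{wah} and $1.2373^n$ for approximate counting~\cite{cgmw}.
\end{itemize}
Both approximation bounds become $1.0873^n$. Liu and Yin~\cite{ly} recently obtained a subexponential scheme for independent sets in \emph{bipartite} graphs. In the present language, it counts all rectangles of ones, maximal or not, and so it does not count concepts.

The estimator we use is a randomly pruned backtracking search, in the tradition of Knuth~\cite{knu} and Purdom~\cite{pur}. What is new is the choice of the pruning rates and their worst-case analysis. That analysis uses the entropy form of the Kruskal--Katona theorem due to Chao and Yu~\cite{cy}, and the blowing-up method~\cite{agk}. The first lower bound hides one large set among all small sets, as is done for exponential-time optimization in~\cite{ekmns}.

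Section~\ref{sec:def} gives the definitions and states the theorems. Section~\ref{sec:proj} projects concepts onto a downward closed family and proves the required combinatorial estimates. Section~\ref{sec:use} derives the algorithms, and Section~\ref{sec:lim} the lower bounds. Section~\ref{sec:con} concludes.

\section{Definitions}
\label{sec:def}

Logarithms are in base $2$ unless written $\ln$. Shannon entropy is denoted by $H$, and
\[
h(t)=-t\log t-(1-t)\log(1-t),\qquad V(u,k)=\sum_{i\le k}\binom ui .
\]
We use the standard bounds
\begin{equation}\label{eq:binom}
\frac{2^{u\,h(k/u)}}{u+1}\le\binom uk\le V(u,k)\le 2^{u\,h(k/u)}\qquad(0\le k\le u/2).
\end{equation}
The constant $\beta$ is defined by the formula in the abstract. Numerically, the maximum is reached near $\kappa=0.126$, and $2^\beta\approx1.08726$. The proofs use only the formula. We assume $n\ge2$ throughout.

\subsection{Galois connection}

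A \emph{database} is a relation between a set $\Ob=\{o_1,\dots,o_n\}$ of objects and a set $\At$ of $m$ attributes. For $O\subseteq\Ob$, let $f(O)$ be the set of attributes common to all objects of $O$. For $A\subseteq\At$, let $g(A)$ be the set of objects having all attributes of $A$.

A \emph{concept} is a pair $(A,O)$ with $A=f(O)$ and $O=g(A)$. The set $A$ is its \emph{intent} and $O$ its \emph{extent}. The map $\cl=g\circ f$ is a closure operator on $\Ob$, and the extents are its closed sets.

\begin{example}
In Table~\ref{tab:mat} the extents are $\emptyset$, $o_1$, $o_2$, $o_3$ and $o_1o_2o_3$. The last one has intent $a_2$.
\end{example}

\subsection{Constraints}

A \emph{constraint} is a Boolean function $\CC(A,O)$. Following~\cite{jr}, its \emph{projection} is $p(\CC)(O)=\CC(f(O),O)$. We distinguish three types.
\begin{itemize}
\item Type I: the projection is \emph{anti-monotone}. If an extent satisfies it, so does every extent contained in it.
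\item Type II: the projection is \emph{monotone}. If an extent satisfies it, so does every extent containing it.
\item Type III: $\CC$ is a conjunction of a constraint of type I and one of type II.
\end{itemize}
Since $f$ reverses inclusion, a monotone constraint on intents has type I, and an anti-monotone one has type II~\cite{jr}. The constraint that is always true has type I.

\subsection{Definition of the problem}

Let $N(\CC)$ be the number of concepts satisfying $\CC$. For $0<\eps\le 1/2$, an algorithm \emph{$\eps$-estimates} a number $N$ if its output lies in $[(1-\eps)N,(1+\eps)N]$ with probability at least $2/3$. It \emph{samples} a nonempty family if its output is within total variation distance $2^{-n}$ of uniform.

In upper bounds, evaluating the constraint costs one step. We allow coins with rational bias. Fair coins simulate these with exponentially small error at polynomial cost.

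A \emph{downset} is a family of sets that contains all subsets of its members.

\begin{theorem}\label{th:down}
Let $\DD$ be a downset on $n$ points, given by a membership oracle. One can $\eps$-estimate $|\DD|$ in time $\eps^{-2}2^{\beta n+o(n)}$. If $\DD$ is nonempty, one can sample it in time $2^{\beta n+o(n)}$. Both algorithms use polynomial space.
\end{theorem}

The randomized Strong Exponential Time Hypothesis (SETH) is used only through the following consequence: for no $\alpha>0$ can a bounded-error algorithm decide the satisfiability of CNF formulas $\varphi$ on $v$ variables in time $2^{(1-\alpha)v}|\varphi|^{O(1)}$.

\begin{theorem}\label{th:main}
Put $c=\beta$, $1/2$ or $1$ for constraints of type I, II or III respectively.
\begin{enumerate}
\item[(a)] One can $\eps$-estimate $N(\CC)$ in time $\eps^{-2}2^{cn+o(n)}m^{O(1)}$. If $N(\CC)>0$, one can sample the concepts satisfying $\CC$ in time $2^{cn+o(n)}m^{O(1)}$.
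\item[(b)] Let $c'<c$. If $\CC$ is a black box of the given type, no algorithm can $\frac12$-estimate $N(\CC)$ with $2^{c'n}m^{O(1)}$ evaluations of $\CC$.
\item[(c)] Let $c'<c$ and assume randomized SETH. If $\CC$ is a circuit, promised to be of the given type, no algorithm can $\frac12$-estimate $N(\CC)$ in time $2^{c'n}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

The lower bounds for type I use a database in which every set of objects is closed. They therefore show that the exponent of Theorem~\ref{th:down} is optimal too, in both senses.

\section{Projection onto a downset}
\label{sec:proj}

Extents need not form a downset. We first replace each extent by a representative so that they do. We then show that the members of a large family cannot draw a noticeable share of their $k$-subsets from a small collection.

\subsection{Definitions and properties}

For $X\subseteq\Ob$ let $\nu(X)=\sum_{o_i\in X}2^i$.

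\begin{definition}[Canonical generator]
A set $X$ \emph{generates} the closed set $\cl(X)$. It is \emph{canonical} if it has the least value of $\nu$ among the generators of $\cl(X)$.
\end{definition}

Choosing generators by a total order is a known idea; see the succinct systems of minimal generators in~\cite{dong,ham}. We prove the version that we need.

\begin{proposition}\label{pr:gen}
Let $\cl$ be a closure operator on $\Ob$, and let $P$ be an anti-monotone property of its closed sets. Then
\[
\DD=\{X: X\text{ is canonical and }P(\cl(X))\text{ holds}\}
\]
is a downset, and $\cl$ maps it bijectively onto the closed sets satisfying $P$. Membership in $\DD$ is decided with at most $n+1$ closure computations and one evaluation of $P$.
\end{proposition}

\begin{proof}
Each closed set has exactly one canonical generator, which gives the bijection.

Let $Y\subseteq X\in\DD$. Then $\cl(Y)\subseteq\cl(X)$, so $\cl(Y)$ satisfies $P$. Suppose that $\cl(Y')=\cl(Y)$ and $\nu(Y')<\nu(Y)$. Then $X'=(X\setminus Y)\cup Y'$ generates $\cl(X)$, and
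\[
\nu(X')\le\nu(X)-\nu(Y)+\nu(Y')<\nu(X).
\]
This is impossible, so $Y\in\DD$.

To find the canonical generator $X^*$ of a closed set $O$, start from $Z=O$. For $i=n,\dots,1$, delete $o_i$ from $Z$ if the result still generates $O$. Assume inductively that $Z\supseteq X^*$ and that these sets agree on the indices above $i$. If $Z\setminus\{o_i\}$ generates $O$, minimality of $\nu(X^*)$ forces $o_i\notin X^*$. Otherwise $X^*\not\subseteq Z\setminus\{o_i\}$, so $o_i\in X^*$. Hence the procedure ends with $Z=X^*$. To test a set $X$, run it on $O=\cl(X)$.
\end{proof}

\begin{example}\label{ex:down}
In Table~\ref{tab:mat}, any two objects generate $o_1o_2o_3$, and the canonical choice is $o_1o_2$. With no constraint, $\DD=\{\emptyset,o_1,o_2,o_3,o_1o_2\}$.
\end{example}

\subsection{Subsets of a large family}

The first two steps of the next proof are the argument of Chao and Yu~\cite{cy}.

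\begin{proposition}\label{pr:ent}
Let $\GG$ be a nonempty family of $d$-subsets of an $n$-set, and let $1\le k\le d$. Choose a uniform member of $\GG$, then a uniform $k$-subset $S$ of it. With $u=\max(0,\lceil\log|\GG|\rceil-1)$, we have
\[
H(S)\ge\log V(u,k)-\log(n+1).
\]
\end{proposition}

\begin{proof}
List the chosen member in uniformly random order as $X_1,\dots,X_d$. Put $s_i=2^{H(X_i\mid X_1,\dots,X_{i-1})}$.

\emph{Step 1: $s_i\ge s_{i+1}+1$ for $i<d$.} Let $t=s_{i+1}/(s_{i+1}+1)$. Using an independent coin, let $Z$ equal $(X_1,\dots,X_i,X_{i+1})$ with probability $t$, and $(X_1,\dots,X_i,X_i)$ otherwise. The two cases have disjoint supports, so
\[
H(Z)=H(X_1,\dots,X_i)+h(t)+t\log s_{i+1}=H(X_1,\dots,X_i)+\log(s_{i+1}+1).
\]
Both $(Z_1,\dots,Z_{i-1},Z_i)$ and $(Z_1,\dots,Z_{i-1},Z_{i+1})$ have the law of $(X_1,\dots,X_i)$. Hence
\[
H(Z)\le H(Z_1,\dots,Z_i)+H(Z_{i+1}\mid Z_1,\dots,Z_{i-1})=H(X_1,\dots,X_i)+\log s_i .
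\]

\emph{Step 2.} Let $x\ge d$ be the real number with $\binom xd=|\GG|$. Then
\[
s_1\cdots s_d=d!\,|\GG|=x(x-1)\cdots(x-d+1).
\]
If $s_k\ge x-k+1$, Step 1 gives $s_i\ge x-i+1$ for all $i\le k$. Otherwise it gives $s_i<x-i+1$ for all $i>k$. In either case $s_1\cdots s_k\ge x(x-1)\cdots(x-k+1)$. Since $H(X_1,\dots,X_k)=H(S)+\log k!$, we obtain $H(S)\ge\log\binom xk$.

\emph{Step 3.} From $|\GG|\le\binom{\lceil x\rceil}d\le2^{\lceil x\rceil}$ we get $u\le x$. Let $j=\min(k,\lfloor u/2\rfloor)$. Then $\binom xj\ge\binom uj$ and $\binom xd\ge2^u\ge\binom uj$. The sequence $\binom x0,\dots,\binom xd$ is positive and log-concave, and $j\le k\le d$. Therefore
\[
\binom xk\ge\binom uj\ge \frac{V(u,k)}{n+1}. \qedhere
\]
\end{proof}

From now on, $\DD$ is a nonempty downset on $n$ points, and
\[
N=|\DD|,\qquad L=\lceil\log N\rceil,\qquad \delta=10^{-4}(n+1)^{-2}.
\]

\begin{definition}[Load]
The \emph{load} of a $k$-set $S$ is
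\[
w(S)=\sum_{T\in\DD,\ T\supseteq S}\binom{|T|}k^{-1}.
\]
\end{definition}

Each member of $\DD$ of size at least $k$ thus spreads one unit evenly over its $k$-subsets. In particular,
\begin{equation}\label{eq:total}
\sum_{|S|=k}w(S)\le N .
\end{equation}

\begin{proposition}\label{pr:shadow}
There is an explicit function $\xi(n)=O(\sqrt n\log^{3/2}n)$ with the following property. Every family $\Sh$ of $k$-sets with total load at least $\delta N$ satisfies
\[
|\Sh|\ge 2^{-\xi(n)}\,V(L,k).
\]
\end{proposition}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. For $T\in\DD$, let $\theta(T)$ be the fraction of the $k$-subsets of $T$ that lie in $\Sh$, with $\theta(T)=0$ if $|T|<k$. By hypothesis $\sum_T\theta(T)\ge\delta N$. Hence at least $\delta N/2$ members have $\theta(T)\ge\delta/2$. Among them, choose a family $\GG$ of sets of a common size $d\ge k$ with
\begin{equation}\label{eq:G}
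|\GG|\ge\frac{\delta N}{2(n+1)}.
\end{equation}
Draw $T$ uniformly from $\GG$, and then a uniform $k$-subset $S$ of $T$. We bound $H(S)$ from both sides.

Let $F(S)=\min_{S'\in\Sh}|S\setminus S'|$. Exchanging one element of $S$ changes $F$ by at most $1$. Fix $T$ and reveal the elements of $S$ one at a time. The completions of two possible values of the next element are matched by the transposition of these values, and matched sets differ by at most one exchange. So the Doob martingale of $F$ has increments of absolute value at most $1$. By Azuma's inequality, each of the events $F\ge\E F+a$ and $F\le\E F-a$ has probability at most $e^{-a^2/(2n)}$.

Since $\Pr(F=0)=\theta(T)\ge\delta/2$, it follows that $\E F\le\sqrt{2n\ln(2/\delta)}$. With $R=2\sqrt{2n\ln(2/\delta)}$, we then have $\Pr(F>R)\le\delta/2\le1/n$. This holds for every $T\in\GG$.

At most $|\Sh|(n+1)^{2R}$ sets of size $k$ have $F\le R$. Conditioning on whether $F\le R$ gives
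\[
H(S)\le 1+\log|\Sh|+2R\log(n+1)+\tfrac1n\cdot n .
\]

In the other direction, Proposition~\ref{pr:ent} gives $H(S)\ge\log V(u,k)-\log(n+1)$. By~\eqref{eq:G}, $0\le L-u\le2+\log(2(n+1)/\delta)$. Pascal's rule gives $V(i+1,k)\le2V(i,k)$, so $\log V(u,k)\ge\log V(L,k)-(L-u)$. The claim follows with
\[
\xi(n)=4+(2R+1)\log(n+1)+\log\frac{2(n+1)}\delta. \qedhere
\]
\end{proof}

The downset has at most $\min(2^L,V(n,k))$ members of size $k$. Comparing this number with $V(L,k)$ produces the constant $\beta$.

\begin{proposition}\label{pr:beta}
For all integers $0\le k,L\le n$,
\[
\min\bigl(2^L,V(n,k)\bigr)\le(n+1)\,2^{\beta n}\,V(L,k).
\]
\end{proposition}

\begin{proof}
This is clear for $k=0$. It is also clear for $k\ge L/2$, since then $V(L,k)\ge2^{L-1}$. Otherwise put $\kappa=k/n$, $\lambda=L/n$ and $\phi(\kappa,\lambda)=\lambda\,h(\kappa/\lambda)$. By~\eqref{eq:binom}, it suffices to prove
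\[
\min(\lambda,h(\kappa))-\phi(\kappa,\lambda)\le\beta .
\]
The function $\phi$ increases with $\lambda$ for $\lambda\ge\kappa$, and with $\kappa$ for $\kappa\le\lambda/2$.

If $h(\kappa)\le\lambda$, the left side is at most $h(\kappa)-\phi(\kappa,h(\kappa))\le\beta$. If $h(\kappa)>\lambda$, take $\kappa'<\kappa$ with $h(\kappa')=\lambda$. The left side is then at most $h(\kappa')-\phi(\kappa',h(\kappa'))\le\beta$.
\end{proof}

\section{Using the projection}
\label{sec:use}

\subsection{A randomly pruned search}

A \emph{word} is an ordering of a member of $\DD$. Because $\DD$ is a downset, the words form a tree under the prefix relation.

Let the integer $G\ge1$ be a guess for $N$, and put
\[
B_k=\min(G,V(n,k)),\qquad\text{so that}\qquad 1=B_0\le B_1\le\dots\le B_n .
\]
A \emph{trial} is the following depth-first search.
\begin{enumerate}
\item Visit the empty word.
\item On visiting a word of length $k-1$, find its children with at most $n$ membership queries. Visit each child independently with probability $B_{k-1}/(kB_k)$.
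\item Return the sum $Y$ of $B_{|\sigma|}$ over all visited words $\sigma$.
\end{enumerate}
A word $\sigma$ of length $k$ is visited with probability $q_\sigma=1/(k!\,B_k)$.

\begin{proposition}\label{pr:mean}
For every guess, $\E Y=N$. If $G\ge N$, a trial visits at most $n+1$ words on average.
\end{proposition}

\begin{proof}
Let $N_k$ be the number of members of size $k$. On average, $N_k/B_k$ words of length $k$ are visited. Hence $\E Y=\sum_kN_k$. If $G\ge N$, then $N_k\le B_k$ for every $k$.
\end{proof}

\begin{example}
Take the downset of Example~\ref{ex:down} and $G=8$, so that $B_1=4$ and $B_2=7$. Each one-letter word is visited with probability $1/4$. Each of $(o_1,o_2)$ and $(o_2,o_1)$ is visited with probability $1/14$. Thus $\E Y=1+3\cdot\frac44+2\cdot\frac7{14}=5$.
\end{example}

A trial is therefore cheap, and it remains to bound the number of trials. We do so by discarding, in the analysis only, the words that pass through a set of very large load. Put
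\[
K=128(n+1)\,2^{\beta n+\xi(n)},\qquad M=\lceil10^6(n+1)^3K\rceil=2^{\beta n+o(n)} .
\]

\begin{proposition}\label{pr:conc}
Suppose that $G\le2^{L+6}$. With probability at least $0.99$, the average of $M$ independent trials differs from $N$ by at most $N/(10n)$.
\end{proposition}

\begin{proof}
Call a $k$-set $S$ \emph{heavy} if $w(S)>KN/B_k$. By~\eqref{eq:total} and Proposition~\ref{pr:beta}, the number of heavy $k$-sets is at most
\[
\frac{B_k}K\le\frac{64\min(2^L,V(n,k))}K\le\frac12\,2^{-\xi(n)}V(L,k).
\]
By Proposition~\ref{pr:shadow}, their total load is less than $\delta N$.

Call a word \emph{good} if none of its prefixes, itself included, is an ordering of a heavy set. Let $Y'\le Y$ be the contribution of the good words to $Y$.

A word $\sigma$ contributes $q_\sigma B_{|\sigma|}=1/|\sigma|!$ to $\E Y$. If a word $\pi$ orders the $k$-set $S$, the words with prefix $\pi$ together contribute
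\begin{equation}\label{eq:below}
\sum_{T\in\DD,\ T\supseteq S}\frac{(|T|-k)!}{|T|!}=\frac{w(S)}{k!}.
\end{equation}
Summing over all orderings of all heavy sets gives
\begin{equation}\label{eq:bias}
\E(Y-Y')\le(n+1)\delta N .
\end{equation}

Now let $\sigma,\tau$ be good words whose longest common prefix $\pi$ has length $k$. Both are visited with probability $q_\sigma q_\tau/q_\pi$. The ordered pair therefore contributes $k!\,B_k/(|\sigma|!\,|\tau|!)$ to $\E Y'^2$. The set ordered by $\pi$ is not heavy. Grouping the pairs by $\pi$, and using \eqref{eq:below} and \eqref{eq:total}, we get
\begin{equation}\label{eq:var}
\E Y'^2\le\sum_{k=0}^n\ \sum_{\substack{|S|=k\\ S\text{ not heavy}}}B_k\,w(S)^2
\le KN\sum_{k=0}^n\sum_{|S|=k}w(S)\le(n+1)KN^2 .
\end{equation}

Put $a=N/(40n)$. There are three sources of error.
\begin{itemize}
\item By~\eqref{eq:bias}, $|\E Y'-N|\le a$.
\item By~\eqref{eq:bias} and Markov's inequality, the average of $Y-Y'$ exceeds $a$ with probability at most $40n(n+1)\delta\le0.004$.
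\item By~\eqref{eq:var} and Chebyshev's inequality, the average of $Y'$ differs from $\E Y'$ by more than $a$ with probability at most $1600n^2(n+1)K/M\le0.002$.
\end{itemize}
Outside these two events the error is at most $3a<N/(10n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:down}]
One query, at $\emptyset$, tells whether $\DD$ is empty. Assume that it is not.

\emph{Finding a suitable guess.} For $G=2^n,2^{n-1},\dots,1$, compute the average of $M$ trials. Return the first average that is at least $G/4$. Abort after $10(n+1)^2M$ visits in total.

By Markov's inequality, the probability of returning at some $G\ge2^{L+7}$ is at most $\sum_{j\ge7}4\cdot2^{-j}=1/16$. There are at most seven guesses with $2^L\le G\le2^{L+6}$. By Proposition~\ref{pr:conc}, their averages all have relative error at most $1/(10n)$, except with probability $0.07$. Such an average at $G=2^L$ is returned, since $N>2^{L-1}$. Finally, by Proposition~\ref{pr:mean}, the guesses $G\ge2^L$ exhaust the budget with probability at most $1/10$.

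These failure probabilities sum to less than $1/3$. We have thus $\frac1{10n}$-estimated $N$ in time $2^{\beta n+o(n)}$ and polynomial space. The median of $O(n)$ runs fails with probability at most $2^{-Cn}$, for any constant $C$ that we choose.

\emph{Sampling and arbitrary precision.} We use the method of Jerrum, Valiant and Vazirani~\cite{jvv}. Build a set $T$ by deciding the $n$ points in order. The members of $\DD$ that agree with the decisions already made form a downset on the remaining points, possibly empty. We may regard it as a downset on all $n$ points. At each step, estimate its size under both possible decisions, and decide with probabilities proportional to the estimates. Let $q(T)$ be the product of the probabilities of the decisions taken, and let $\widetilde N$ be an estimate of $N$.

For the analysis, imagine that the estimates at all nodes of the decision tree are drawn beforehand. Except with probability $2^{n+1-Cn}$, they all have relative error at most $1/(10n)$. Condition on such a collection of estimates. The walk then outputs each $T\in\DD$ with probability $q(T)$. Moreover,
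\[
\tfrac12\le Nq(T)\le2,\qquad\text{because}\qquad\Bigl(\frac{10n+1}{10n-1}\Bigr)^n\le2 .
\]

Hence $1/q(T)$ has mean $N$ and is at most $2N$. Averaging it over $O(\eps^{-2})$ independent walks, each with fresh estimates, gives an $\eps$-estimate. We may assume $\eps\ge2^{-n}$, since otherwise exhaustive search meets the time bound. A large $C$ then makes a failure in any of the walks negligible.

To sample, accept $T$ with probability $1/(4\widetilde Nq(T))$, which lies in $[1/16,1]$. An accepted set is uniform in $\DD$. So $O(n)$ walks bring the total variation error below $2^{-n}$.
\end{proof}

\subsection{Concepts and other applications}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
For type I, apply Theorem~\ref{th:down} to the downset of Proposition~\ref{pr:gen}, with $P=p(\CC)$. A sampled generator $X$ gives the concept $(f(X),\cl(X))$.

For type II, we use the standard device mentioned in the introduction. Starting from $\Ob$, explore the extents that satisfy $p(\CC)$ by the moves $O\mapsto O\cap g(\{a\})$, for $a\in\At$. Every extent is an intersection of sets $g(\{a\})$. The partial intersections are larger extents, so by monotonicity the search reaches every solution. Stop if more than $2^{n/2}$ solutions have been found. If the search ends earlier, we have the full list. Otherwise a uniform subset of $\Ob$ is a solution with probability more than $2^{-n/2}$. Then $O(\eps^{-2}2^{n/2})$ random subsets suffice for estimating, and $O(n2^{n/2})$ for sampling.

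For type III, test all subsets of $\Ob$.
\end{proof}

\begin{corollary}
The size of each family below can be $\eps$-estimated in time $1.0873^n\eps^{-2}$ times a polynomial in the input length, and in polynomial space. Each family can be sampled, when nonempty, in the same time without the factor $\eps^{-2}$.
\begin{enumerate}
\item The independent sets, or the hitting sets, of a hypergraph on $n$ vertices.
\item The frequent itemsets of a database with $n$ items.
\item The models of a Horn formula, or of a 2-CNF formula, on $n$ variables.
\item The maximal independent sets of a bipartite graph whose smaller side has $n$ vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
Independent sets, complements of hitting sets and frequent itemsets form downsets.

In a Horn formula, the clauses with a positive literal define a closure operator, and the other clauses define an anti-monotone property. So Proposition~\ref{pr:gen} applies. For a 2-CNF formula, find a model in polynomial time, if there is one, and negate variables so that this model becomes all-false. Every clause then has a negative literal, so the formula is Horn.

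The maximal independent sets of a bipartite graph are the concepts of the non-adjacency relation between its two sides.
\end{proof}

\section{Optimality of the exponents}
\label{sec:lim}

All the lower bounds have the same form. Most of the solutions are hidden behind a secret key, and one evaluation of the constraint tests only a few keys.

\subsection{Hiding schemes}

\begin{definition}[Hiding scheme]
Fix a type of constraint and reals $c>\eta>0$. A \emph{$(c,\eta)$-hiding scheme} is a randomized procedure that runs in time $2^{\eta n}$ for large $n$. It outputs a database with $n$ objects and $O(n)$ attributes, a number $N_0$, and a description of constraints $\CC_\emptyset$ and $\CC_x$. The \emph{keys} $x$ range over $\{0,\dots,Q-1\}$, where $Q\ge2^{(c-\eta)n}$. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(i)] For every set $W$ of keys, $\CC_W=\CC_\emptyset\vee\bigvee_{x\in W}\CC_x$ has the given type.
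\item[(ii)] $N(\CC_\emptyset)\le N_0$, while $N(\CC_x)\ge\max(1,4N_0)$ for every key $x$.
\item[(iii)] Given the description and any pair $(A,O)$, one can in time $2^{\eta n}$ evaluate $\CC_\emptyset(A,O)$ and, if it is false, list all keys $x$ for which $\CC_x(A,O)$ is true.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:hide}
If a type has a $(c,\eta)$-hiding scheme for every small $\eta>0$, then parts (b) and (c) of Theorem~\ref{th:main} hold for this type and this $c$.
\end{proposition}

\begin{proof}
By (ii), a correct $\frac12$-estimate of $N(\CC_W)$ exceeds $3N_0/2$ exactly when $W\ne\emptyset$.

For (b), fix a successful output of the scheme. Consider an algorithm that makes at most $T$ evaluations. Run it with the same coins on $\CC_\emptyset$ and on $\CC_{\{x\}}$, for a uniform key $x$. By (iii), each query of the first run has a different answer for at most $2^{\eta n}$ keys. So the runs differ with probability at most $T2^{\eta n}/Q$. Correctness requires this probability to be at least $1/3$. Hence $T\ge2^{(c-2\eta)n}/3$, and $\eta$ is arbitrarily small.

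For (c), let $\varphi$ be a CNF formula on $v$ variables. Take $n=\lceil v/(c-\eta)\rceil$, so that $Q\ge2^v$. Let $W$ be the set of keys below $2^v$ whose binary expansion satisfies $\varphi$. By (iii), $\CC_W$ can be evaluated in time $2^{\eta n}|\varphi|^{O(1)}$. A circuit for it can therefore be built in time $2^{O(\eta n)}|\varphi|^{O(1)}$.

An algorithm as in (c), stopped at its time bound, now decides whether $\varphi$ is satisfiable, with probability at least $2/3-o(1)$. It takes time $2^{(c'+O(\eta))n}|\varphi|^{O(1)}$, where the constant in $O(\eta)$ does not depend on $\eta$. For small $\eta$ we have $(c'+O(\eta))/(c-\eta)<1$, which contradicts randomized SETH.
\end{proof}

\subsection{Schemes for the three types}

For types I and III we use the $n\times n$ matrix with zeros on the diagonal and ones elsewhere. Every set of objects is then an extent.

The scheme for type I needs many large sets, arranged so that those containing a given small set are few and easy to find. We obtain them by successive random restrictions. Similar trees of filters are used in set similarity search~\cite{cp}.

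\begin{proposition}\label{pr:I}
Type I has a $(\beta,\eta)$-hiding scheme for every small $\eta>0$.
\end{proposition}

\begin{proof}
Let $\kappa\in(0,1/2)$ attain the maximum that defines $\beta$. Put $k=\lfloor\kappa n\rfloor$ and $\ell=\lceil h(\kappa)n\rceil+2$. For large $n$ we have $k<\ell<n$. Choose integers
\[
n=u_0>u_1>\dots>u_t=\ell,\qquad t\le\lceil\sqrt n\,\rceil,\qquad u_{j-1}-u_j\le\lceil\sqrt n\,\rceil .
\]
Let $r_j=\binom{u_{j-1}}k\big/\binom{u_j}k$. Then $1\le r_j\le n^{\lceil\sqrt n\rceil}$.

For each $j$, draw a list $\mathcal L_j$ of $\lceil r_j\rceil$ independent uniform $u_j$-subsets of $\{1,\dots,u_{j-1}\}$. A fixed $k$-set lies in each entry with probability $1/r_j$. Since $\lceil r_j\rceil/r_j\le2$, it lies in $n$ or more entries with probability at most $2^n/n!$. So, except with probability $t\,4^n/n!=o(1)$,
\begin{equation}\label{eq:few}
\text{for every $j$, every $k$-set lies in fewer than $n$ entries of $\mathcal L_j$.}
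\end{equation}

A key $x$, written in mixed radix, selects one entry from each list. It defines sets $\Ob=D_0\supset D_1\supset\dots\supset D_t$ as follows: $D_j$ consists of the elements of $D_{j-1}$ whose ranks in $D_{j-1}$ belong to the entry selected from $\mathcal L_j$. The number of keys is at least
\[
\prod_jr_j=\binom nk\Big/\binom\ell k=2^{\beta n-o(n)} .
\]

Let $\CC_\emptyset$ say that $|O|\le k$, and let $\CC_x$ say that $O\subseteq D_t$. These constraints are anti-monotone, and so are their disjunctions. This gives (i). For (ii), take $N_0=V(n,k)\le2^{h(\kappa)n}$. Then $N(\CC_x)=2^\ell\ge4N_0$.

For (iii), let $|O|>k$. Search through the partial keys, keeping those with $O\subseteq D_j$. The ranks of $O$ in $D_{j-1}$ form a set of size more than $k$. By~\eqref{eq:few}, each surviving partial key therefore has fewer than $n$ surviving extensions. The search takes time $n^{O(\sqrt n)}=2^{o(n)}$, as does drawing the lists.
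\end{proof}

For type II, the matrix itself forces every useful query to spell out most of the key.

\begin{proposition}\label{pr:II}
Type II has a $(\frac12,\eta)$-hiding scheme for every small $\eta>0$.
\end{proposition}

\begin{proof}
Fix a small $\alpha\in(0,\eta)$ and a large even integer $b$. Put
\[
s=\Bigl\lfloor\frac{(1-h(\alpha))n-2}{2b}\Bigr\rfloor .
\]
Split $\Ob$ into $s$ blocks of size $b$ and a remainder $J$. A \emph{letter} of a block is a subset of it of size $b/2$. A key $x$ chooses a letter $x_i$ in every block $i$. There are at least $(2^b/(b+1))^s$ keys. This exceeds $2^{(1/2-\eta)n}$ when $\alpha$ is small enough and $b,n$ are large enough.

For each $j\in J$, draw $D=\lceil2/\alpha^2\rceil$ blocks independently and uniformly, and call the set of these blocks $I_j$. With probability $1-o(1)$,
\begin{equation}\label{eq:disp}
\text{every $T\subseteq J$ with $|T|>\alpha n$ satisfies }\Bigl|\bigcup_{j\in T}I_j\Bigr|>(1-\alpha)s .
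\end{equation}
Indeed, fix such a $T$ and a set of at most $(1-\alpha)s$ blocks. All draws for $T$ fall in that set with probability at most $(1-\alpha)^{D\alpha n}\le e^{-2n}$. There are at most $2^n$ such pairs.

Create one attribute for each $j\in J$ and each choice of one letter in every block of $I_j$. Its column has zeros exactly at $j$ and on the chosen letters. There are at most $2^{bD}n=O(n)$ attributes.

For an itemset $A$, let $U(A)=\Ob\setminus g(A)$. This is the union of the zero sets of its columns. Define
\[
\CC_\emptyset(A,O):\ |U(A)\cap J|\le\alpha n,
\qquad
\CC_x(A,O):\ U(A)\subseteq J\cup x_1\cup\dots\cup x_s .
\]
On a concept, $U(A)=\Ob\setminus O$. These constraints and their disjunctions thus have type II, which gives (i).

For (ii), a concept is determined by $U(A)$. Hence
\[
N(\CC_\emptyset)\le N_0:=2^{sb}\,V(n,\lfloor\alpha n\rfloor)\le2^{sb+h(\alpha)n}\le2^{|J|}/4 .
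\]
Now fix a key $x$ and a set $T\subseteq J$. For each $j\in T$, take the attribute of $j$ whose letters are those of $x$, and let $A_T$ be the resulting itemset. The concept with extent $g(A_T)$ satisfies $\CC_x$, and $U(A_T)\cap J=T$. Therefore $N(\CC_x)\ge2^{|J|}$.

For (iii), suppose that $\CC_\emptyset(A,O)$ is false. Each $j\in U(A)\cap J$ comes from an attribute of $j$ in $A$. By~\eqref{eq:disp}, $U(A)$ thus contains a letter in more than $(1-\alpha)s$ blocks. All letters have the same size, so a key satisfying $\CC_x(A,O)$ must use these letters. At most $2^{b\alpha s}\le2^{\alpha n}$ keys remain, and they can be tested one by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
Types I and II follow from Propositions~\ref{pr:hide}, \ref{pr:I} and~\ref{pr:II}.

For type III, let the keys be the subsets of $\Ob$ of size $k=\lfloor n/2\rfloor$, numbered lexicographically. Take $\CC_\emptyset$ always false, $N_0=0$, and let $\CC_x$ say that $O=x$. Then
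\[
\CC_W=(|O|\ge k)\wedge(|O|<k\ \vee\ O\in W)
\]
is the conjunction of a monotone and an anti-monotone constraint. Conditions (ii) and (iii) are immediate. This is a $(1,\eta)$-hiding scheme, and Proposition~\ref{pr:hide} applies.
\end{proof}

\section{Conclusion}
\label{sec:con}

Transposition reduces the search for concepts to $2^n$ candidates. Counting and sampling require far less than a full search, and the saving depends on the direction of the constraint. The optimal exponents are $\beta\approx0.1207$, $1/2$ and $1$. The first of them is also the exact exponent for estimating the size of an arbitrary downset from membership queries.

The results have two limits. First, the lower bounds concern whole classes of constraints. They leave room for smaller exponents in special cases, such as a matrix with no constraint, the minimum frequency constraint alone, or independent sets in graphs. Second, the bounds are asymptotic. The factor $2^{\xi(n)}$ in our analysis is large for realistic $n$, and we have not measured how many trials real expression data require.

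\begin{thebibliography}{99}\small

\bibitem{agk} R.~Ahlswede, P.~G\'acs and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 34, 1976.

\bibitem{bgg} M.~Boley, T.~G\"artner and H.~Grosskreutz. Formal concept sampling for counting and threshold-free local pattern mining. \emph{SDM}, 2010.

\bibitem{cy} T.-W.~Chao and H.-H.~H.~Yu. Kruskal--Katona-type problems via the entropy method. \emph{J. Combin. Theory Ser. B} 169, 2024.

\bibitem{cp} T.~Christiani and R.~Pagh. Set similarity search beyond MinHash. \emph{STOC}, 2017.

\bibitem{cgmw} K.~Clinch, S.~Gaspers, S.~Mackenzie and Q.~Wang. Faster exponential-time approximate counting via bounded self-reductions. Preprint, 2026. (Quoted from memory, for comparison only.)

\bibitem{dong} G.~Dong, C.~Jiang, J.~Pei, J.~Li and L.~Wong. Mining succinct systems of minimal generators of formal concepts. \emph{DASFAA}, 2005.

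\bibitem{ekmns} B.~C.~Esmer, A.~Kulik, D.~Marx, D.~Neuen and R.~Sharma. Optimally repurposing existing algorithms to obtain exponential-time approximations. \emph{SODA}, 2024.

\bibitem{ggl} L.~A.~Goldberg, R.~Gysel and J.~Lapinskas. Approximately counting locally-optimal structures. \emph{J. Comput. System Sci.} 82, 2016.

\bibitem{glr} L.~A.~Goldberg, J.~Lapinskas and D.~Richerby. Faster exponential-time algorithms for approximately counting independent sets. \emph{Theoret. Comput. Sci.}, 2021. arXiv:2005.05070.

\bibitem{ham} T.~Hamrouni, S.~Ben Yahia and E.~Mephu Nguifo. Succinct minimal generators: theoretical foundations and applications. \emph{Internat. J. Found. Comput. Sci.} 19, 2008.

\bibitem{jvv} M.~Jerrum, L.~Valiant and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43, 1986.

\bibitem{jr} B.~Jeudy and F.~Rioult. Extraction de concepts sous contraintes dans des donn\'ees d'expression de g\`enes. \emph{CAp}, 2005. arXiv:0902.1258.

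\bibitem{knu} D.~E.~Knuth. Estimating the efficiency of backtrack programs. \emph{Math. Comp.} 29, 1975.

\bibitem{kuz} S.~O.~Kuznetsov. On computing the size of a lattice and related decision problems. \emph{Order} 18, 2001.

\bibitem{ly} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

\bibitem{pur} P.~W.~Purdom. Tree size by partial backtracking. \emph{SIAM J. Comput.} 7, 1978.

\bibitem{rbcb} F.~Rioult, J.-F.~Boulicaut, B.~Cr\'emilleux and J.~Besson. Using transposition for pattern discovery from microarray data. \emph{DMKD}, 2003.

\bibitem{thu} M.~Thurley. An approximation algorithm for \#$k$-SAT. \emph{STACS}, 2012.

\bibitem{wah} M.~Wahlstr\"om. A tighter bound for counting max-weight solutions to 2SAT instances. \emph{IWPEC}, 2008.

\end{thebibliography}
\end{document}
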